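# A Short Convergence Analysis of the Tang–Zhang Smoothing Newton Algorithm for Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Zhang proposed a nonmonotone smoothing Newton algorithm for weighted complementarity problems over symmetric cones. They proved that its iterates converge to a solution with order $2-2d$. Their hypotheses are a rank and monotonicity condition, a bound $\mathcal O(\mu_k^{-d})$ on the inverse Jacobians, a local error bound, strong semismoothness with respect to the solution set, solvability, and convergence of the residuals to zero. Here $\mu_k$ is the smoothing parameter and $0\le d<1/2$. We give a short, self-contained proof based on one algebraic identity and one telescoping sum. The proof shows that the first two hypotheses alone make the iterates converge to a solution, so the last two are redundant. Under the first four hypotheses, it also gives the order $1+\sqrt{1-2d}$.

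**Keywords** Weighted complementarity problem · Smoothing Newton algorithm · Nonmonotone line search · Symmetric cone · Order of convergence

**Mathematics Subject Classification** 90C33 · 65K05

## 1 Introduction

Weighted complementarity problems (WCP) originate in the work of Potra [5]. The data are a Euclidean Jordan algebra $(\mathbb V,\langle\cdot,\cdot\rangle,\circ)$ with cone of squares $\mathcal K$, a weight $w\in\mathcal K$, and a continuously differentiable map $F:\mathbb V\times\mathbb V\times\mathbb R^m\to\mathbb V\times\mathbb R^m$. One looks for $(x,s,y)$ with

$$
x\in\mathcal K,\quad s\in\mathcal K,\quad F(x,s,y)=0,\quad x\circ s=w. \tag{1.1}
$$

Potra treated the linear problem over the nonnegative orthant by interior-point methods. Existence results over symmetric cones are due to Yoshise [13] and to Chi, Gowda and Tao [2].

A smoothing Newton algorithm rewrites such a problem as an equation $\mathcal H(z)=0$, in which a smoothing parameter $\mu$ is one of the unknowns; see Qi, Sun and Zhou [6]. Its fast convergence is usually derived from nonsingularity of the generalized Jacobians at a solution. Tang and Zhang [10] designed an algorithm of this kind for (1.1), with a line search inspired by Zhang and Hager [14], and allowed the inverse Jacobians to grow like $\mu^{-d}$. Their main theorem [10, Theorem 9] gives convergence of the iterates with order $2-2d$, and rests on a global result and a distance estimate [10, Theorems 6 and 8]. A different, accelerated algorithm was later studied in [11].

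We prove these three results for the unchanged algorithm, using only calculus and textbook facts on Jordan algebras. Under the rank and monotonicity condition (Assumption 3.1), we show that

- the algorithm is well defined, and its accumulation points are solutions (Theorems 2 and 3);
- if the inverse Jacobians are $\mathcal O(\mu_k^{-d})$ with $0\le d<1/2$ (Assumption 5.1), then a solution exists and the whole sequence converges to one (Theorem 4);
- if the error bound and semismoothness conditions (Assumptions 5.2 and 5.3) also hold, then the order is at least $2-2d$ (Theorem 5), and in fact at least $1+\sqrt{1-2d}$ (Corollary 1).

Two observations shorten the analysis. The first is that a product identity for the smoothing function can be differentiated, so that the Jacobian never has to be computed. Up to a constant factor, the identity is formula (3.24) of [10], where it serves to check a positivity condition. Its derivative is the linearization behind the Alizadeh–Haeberly–Overton direction. The relevant uniqueness property is known from Shida, Shindoh and Kojima [9] and Yoshise [13, Lemma 2.6], and we prove it directly.

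The second observation is that the line search itself bounds the length of the remaining path. It suffices to telescope a concave power of the reference value. This device comes from Łojasiewicz-type analyses of descent methods; see Absil, Mahony and Andrews [1]. Qian, Tao, Pan and Qi [8] gave such an analysis for Zhang–Hager line searches, assuming an accumulation point and the Kurdyka–Łojasiewicz property. Theorem 4 assumes neither. The remaining ingredient is a one-step Newton estimate against a nearest solution. It is the one used in [10], in the tradition of [7, 12].

Section 2 lists the algebraic facts we use. Section 3 treats the reformulation, Sect. 4 the algorithm, and Sect. 5 its convergence. Section 6 compares the proof with the original one.

Product spaces carry the Euclidean product norm. The symbols $\mathcal O$ and $o$ refer to $k\to\infty$ unless stated otherwise, and $a_k\asymp b_k$ means that $a_k=\mathcal O(b_k)$ and $b_k=\mathcal O(a_k)$.

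## 2 Euclidean Jordan Algebra

The space $\mathbb V$ is finite-dimensional. Its product is bilinear and commutative, has a unit $e$, and satisfies $x\circ(x^2\circ u)=x^2\circ(x\circ u)$ and $\langle x\circ u,v\rangle=\langle u,x\circ v\rangle$. Write $\mathcal L_xu=x\circ u$. We need three standard facts [3, Theorems III.1.2 and III.2.1, Proposition III.2.2].

**(J1)** Every $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$, where $c_i^2=c_i\ne0$, $c_i\circ c_j=0$ for $i\neq j$, and $\sum_ic_i=e$. It lies in $\mathcal K$ exactly when all $\lambda_i\ge0$, and in $\operatorname{int}\mathcal K$ exactly when all $\lambda_i>0$.

**(J2)** The cone $\mathcal K$ is closed, convex and self-dual. For $x\in\operatorname{int}\mathcal K$, the operator $\mathcal L_x$ is positive definite; that is, $\langle x,u^2\rangle>0$ for $u\ne0$.

**(J3)** For every $u$, the operator $\mathcal P_u:=2\mathcal L_u^2-\mathcal L_{u^2}$ maps $\mathcal K$ into $\mathcal K$.

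Fact (J3) is stated in [3] for invertible $u$ and extends by continuity. For symmetric matrices, it says that $uxu$ is positive semidefinite whenever $x$ is.

The square root $\sqrt x=\sum_i\sqrt{\lambda_i}\,c_i$ is the continuous inverse of squaring on $\mathcal K$. It is smooth on $\operatorname{int}\mathcal K$ by the inverse function theorem, because squaring has derivative $2\mathcal L_x$.

## 3 Basic Ideas of the Algorithm

### 3.1 Smoothing Functions for WCP

Fix $\tau\in[0,4)$ and $t\in[1,2]$. For $\mu\ge0$, the smoothing function of [10] can be written as

$$
\psi(\mu,x,s)=x+s-\sqrt{(x+s)^2+(4-\tau)(w-x\circ s)+4\mu^te}. \tag{3.1}
$$

The radicand equals $\frac\tau4(x+s)^2+(1-\frac\tau4)(x-s)^2+(4-\tau)w+4\mu^te$. It lies in $\mathcal K$, and in $\operatorname{int}\mathcal K$ when $\mu>0$. So $\psi$ is continuous for $\mu\ge0$ and smooth for $\mu>0$.

**Lemma 1** *Put $\nu=2/(4-\tau)\ge\frac12$, and consider the functions $X=x-\nu\psi$ and $S=s-\nu\psi$ of $(\mu,x,s)$. Then*

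$$
X\circ S=w+2\nu\mu^te+\nu\left(\nu-\tfrac12\right)\psi^2. \tag{3.2}
$$

*For $\mu>0$, the elements $X$, $S$ and $X\circ S$ lie in $\operatorname{int}\mathcal K$. Moreover,*

$$
\psi(0,x,s)=0\iff x\in\mathcal K,\ s\in\mathcal K,\ x\circ s=w. \tag{3.3}
$$

*Proof* Equate $(x+s-\psi)^2$ with the radicand in (3.1) and multiply by $\nu/2$. This gives

$$
x\circ s-\nu\psi\circ(x+s)=w+2\nu\mu^te-\tfrac\nu2\psi^2 .
$$

Adding $\nu^2\psi^2$ yields (3.2).

Let $\mu>0$. Then $X\circ S\in\operatorname{int}\mathcal K$ by (3.2). As in [2, Sect. 4], this keeps $X$ off the boundary of $\mathcal K$. Otherwise (J1) would give $c=c^2\neq0$ with $X\circ c=0$, and then $0<\langle X\circ S,c\rangle=\langle S,X\circ c\rangle=0$. At $x=s=0$ we have $X\in\operatorname{int}\mathcal K$ by (3.1). Since $\mathbb V\times\mathbb V$ is connected, $X\in\operatorname{int}\mathcal K$ for all $(x,s)$. The same argument applies to $S$.

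By continuity, $X,S\in\mathcal K$ when $\mu=0$. Together with (3.2), this proves the forward implication in (3.3). The converse is immediate from (3.1). □

### 3.2 The Reformulation of WCP

For $z=(\mu,x,s,y)$ with $\mu\ge0$, set

$$
\mathcal H(z)=\big(\mu,\ F(x,s,y),\ \psi(\mu,x,s)\big),\qquad \mathcal Z^*=\{z:\mathcal H(z)=0\}.
$$

The map $\mathcal H$ is continuous, and it is continuously differentiable where $\mu>0$. By (3.3), the closed set $\mathcal Z^*$ consists of the points $(0,x,s,y)$ for which $(x,s,y)$ solves (1.1). The standing hypothesis of [10] is the following.

**Assumption 3.1** At every $(x,s,y)$, the map $F'_y(x,s,y)$ has rank $m$, and $F'(x,s,y)(\Delta x,\Delta s,\Delta y)=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.

**Theorem 1** *Under Assumption 3.1, $\mathcal H'(z)$ is invertible whenever $\mu>0$.*

*Proof* Let $\Delta z=(\Delta\mu,\Delta x,\Delta s,\Delta y)$ lie in the kernel. The derivatives of $\mu$, $F$ and $\psi$ in this direction vanish. Hence $\Delta\mu=0$ and $\langle\Delta x,\Delta s\rangle\ge0$, and differentiating (3.2) gives

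$$
S\circ\Delta x+X\circ\Delta s=0. \tag{3.4}
$$

Since $\mathcal L_X$ is invertible, we may write $\Delta x=X\circ u$. The inner product of (3.4) with $2u$ is

$$
0=2\langle S,\mathcal L_u^2X\rangle+2\langle\Delta x,\Delta s\rangle
=\langle S,\mathcal P_uX\rangle+\langle X\circ S,u^2\rangle+2\langle\Delta x,\Delta s\rangle .
$$

By Lemma 1, (J2) and (J3), the three terms on the right are nonnegative, and the second is positive unless $u=0$. Thus $\Delta x=0$. Now (3.4) gives $\Delta s=0$, and the rank condition gives $\Delta y=0$. So $\mathcal H'(z)$ is an injective map between spaces of equal dimension. □

## 4 The Algorithm

Let $\mathcal M(z)=\|\mathcal H(z)\|^2$, and let $h=(1,0,0,0)$ be the unit vector along the first component of $\mathcal H$.

**Algorithm 4.1** (Tang and Zhang [10])

**Step 1.** Take $\delta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$ and $z^0=(\mu_0,x^0,s^0,y^0)$ with $\mu_0\ge\gamma$. Put $\mathcal C_0=\mathcal M(z^0)$ and $k=0$.

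**Step 2.** Stop if $\mathcal H(z^k)=0$. Otherwise put $\beta_k=\gamma\min\{1,\mathcal C_k\}$.

**Step 3.** Find $\Delta z^k$ from

$$
\mathcal H'(z^k)\Delta z^k=-\mathcal H(z^k)+\beta_kh. \tag{4.1}
$$

**Step 4.** Take as $\alpha_k$ the first $\alpha$ in the list $1,\delta,\delta^2,\dots$ that passes the test

$$
\mathcal M(z^k+\alpha\Delta z^k)\le[1-2\sigma(1-\gamma)\alpha]\,\mathcal C_k. \tag{4.2}
$$

**Step 5.** Put

$$
z^{k+1}=z^k+\alpha_k\Delta z^k,\qquad 
\mathcal C_{k+1}=\frac{(1+\mathcal C_k)\,\mathcal M(z^{k+1})}{1+\mathcal M(z^{k+1})}. \tag{4.3}
$$

Increase $k$ by one and return to Step 2.

We write $z^k=(\mu_k,x^k,s^k,y^k)$. All estimates will be expressed through one sequence and two constants:

$$
r_k:=\sqrt{\mathcal C_k},\qquad \Gamma:=1+\mathcal C_0,\qquad \kappa:=\sigma(1-\gamma)/\Gamma .
$$

By definition, $\beta_k\le\gamma r_k$ and $\beta_k\le\gamma r_k^2$.

**Theorem 2** *Under Assumption 3.1, Algorithm 4.1 generates an infinite sequence, and for all $k\ge0$,*

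$$
\mathcal M(z^k)\le r_k^2\le\Gamma\mathcal M(z^k), \tag{4.4}
$$

$$
r_{k+1}^2\le(1-2\kappa\alpha_k)\,r_k^2, \tag{4.5}
$$

$$
\min\{\mu_k,\mu_{k+1}\}\ge\beta_k\ge\gamma r_k^2/\Gamma>0. \tag{4.6}
$$

*Proof* Suppose that $\mu_k\ge\beta_k>0$ and $\mathcal M(z^k)\le\mathcal C_k\le\mathcal C_0$. These conditions, and (4.4), hold for $k=0$. Then $\mathcal H(z^k)\neq0$, and $\Delta z^k$ exists by Theorem 1. For $\alpha\in[0,1]$, the first component of $z^k+\alpha\Delta z^k$ is $(1-\alpha)\mu_k+\alpha\beta_k\ge\beta_k$. So we may define

$$
E_k(\alpha)=\mathcal H(z^k+\alpha\Delta z^k)-\mathcal H(z^k)-\alpha\mathcal H'(z^k)\Delta z^k .
$$

By (4.1),

$$
\|\mathcal H(z^k+\alpha\Delta z^k)\|
=\|(1-\alpha)\mathcal H(z^k)+\alpha\beta_kh+E_k(\alpha)\|
\le[1-(1-\gamma)\alpha]r_k+\|E_k(\alpha)\| .
$$

If

$$
\|E_k(\alpha)\|\le(1-2\sigma)(1-\gamma)\,\alpha r_k, \tag{4.7}
$$

then this bound is at most $[1-2\sigma(1-\gamma)\alpha]r_k$. The bracket lies in $(0,1]$, so squaring gives (4.2). Since $E_k(\alpha)=o(\alpha)$ as $\alpha\downarrow0$, the line search terminates, and $\mu_{k+1}\ge\beta_k$.

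We now have $0<\mathcal M(z^{k+1})\le\mathcal C_k\le\mathcal C_0$. Therefore (4.3) gives (4.4) at $k+1$. With (4.2), it also gives

$$
\mathcal C_k-\mathcal C_{k+1}=\frac{\mathcal C_k-\mathcal M(z^{k+1})}{1+\mathcal M(z^{k+1})}\ge2\kappa\alpha_k\mathcal C_k ,
$$

which is (4.5). In particular $0<\beta_{k+1}\le\beta_k\le\mu_{k+1}$, and the induction is complete. Finally, (4.6) follows because $\min\{1,\mathcal C_k\}\ge\mathcal C_k/\Gamma$. □

## 5 Convergence Analysis

Throughout this section, $\{z^k\}$ is generated by Algorithm 4.1.

### 5.1 Global Convergence

The following sum is used in each of the three convergence theorems.

**Lemma 2** *Under Assumption 3.1, for all $\theta\in(0,1]$ and $k\ge0$,*

$$
\sum_{j\ge k}\alpha_jr_j^\theta\le\frac{r_k^\theta}{\kappa\theta}.
$$

*Proof* By (4.5) and Bernoulli's inequality,

$$
r_{j+1}^\theta\le(1-2\kappa\alpha_j)^{\theta/2}r_j^\theta\le(1-\kappa\theta\alpha_j)r_j^\theta .
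$$

Thus $\kappa\theta\alpha_jr_j^\theta\le r_j^\theta-r_{j+1}^\theta$. Sum over $j\ge k$. □

**Theorem 3** *Let Assumption 3.1 hold. If $z^*$ is an accumulation point of $\{z^k\}$, then $r_k\to0$, $\mathcal H(z^k)\to0$ and $z^*\in\mathcal Z^*$.*

*Proof* By (4.4) and continuity, it suffices to prove $r_k\to0$. Suppose instead that the decreasing sequence $\{r_k\}$ has a positive limit. Then $\alpha_k\to0$ by Lemma 2, and the first component of $z^*$ is positive by (4.6). So $\mathcal H'$ is continuous and invertible at $z^*$.

Along a subsequence converging to $z^*$, the directions $\Delta z^k$ are therefore bounded, and the mean value inequality gives $E_k(\alpha_k/\delta)=o(\alpha_k)$. Far along this subsequence, the rejected trial step $\alpha_k/\delta$ satisfies (4.7), and hence (4.2). This is a contradiction. □

The growth condition of [10] turns out to guarantee that the iterates have a limit.

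**Assumption 5.1** For some $d\in[0,\frac12)$, we have $\|\mathcal H'(z^k)^{-1}\|=\mathcal O(\mu_k^{-d})$.

**Theorem 4** *Let Assumptions 3.1 and 5.1 hold. Then $\{z^k\}$ converges to a point $z^*\in\mathcal Z^*$. In particular, $\{z^k\}$ is bounded, $\mathcal Z^*\neq\emptyset$ and $\mathcal H(z^k)\to0$.*

*Proof* The right side of (4.1) has norm at most $2r_k$, and $\mu_k^{-d}=\mathcal O(r_k^{-2d})$ by (4.6). Hence $\|\Delta z^k\|=\mathcal O(r_k^{1-2d})$. Lemma 2 with $\theta=1-2d$ gives

$$
\sum_{j\ge k}\|z^{j+1}-z^j\|=\sum_{j\ge k}\alpha_j\|\Delta z^j\|=\mathcal O(r_k^{1-2d}). \tag{5.1}
$$

The sequence thus has finite length and converges. Its limit lies in $\mathcal Z^*$ by Theorem 3. □

### 5.2 Local Superlinear and Quadratic Convergence

In the setting of Theorem 4, $\mathcal Z^*$ is nonempty and closed. For each $z$, fix a nearest point $\bar z\in\mathcal Z^*$, and put

$$
\rho_k:=\operatorname{dist}(z^k,\mathcal Z^*)=\|z^k-\bar z^k\| .
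$$

**Assumption 5.2** For some $\eta>0$ and all large $k$, we have $\|\mathcal H(z^k)\|\ge\eta\rho_k$.

**Assumption 5.3** There are $M,L>0$ such that every $z$ with $\mu>0$ and sufficiently small $\operatorname{dist}(z,\mathcal Z^*)$ satisfies

$$
\|\mathcal H(z)\|\le M\|z-\bar z\|,\qquad 
\|\mathcal H(z)-\mathcal H'(z)(z-\bar z)\|\le\tfrac L2\|z-\bar z\|^2 .
$$

Each of our assumptions follows from the one with the same number in [10], where Assumption 5.2 also requires $\mathcal H(z^k)\to0$. The next theorem therefore contains [10, Theorems 8 and 9].

**Theorem 5** *Let Assumptions 3.1, 5.1, 5.2 and 5.3 hold. Then $\{z^k\}$ is bounded and converges to some $z^*\in\mathcal Z^*$. Moreover, $\alpha_k=1$ for all large $k$, and*

$$
\rho_{k+1}=\mathcal O(\rho_k^{2-2d}),\qquad \|z^{k+1}-z^*\|=\mathcal O(\|z^k-z^*\|^{2-2d}).
$$

*Proof* Theorem 4 provides the limit $z^*$, so $\rho_k\to0$. By (4.4) and Assumptions 5.2 and 5.3, we have $r_k\asymp\|\mathcal H(z^k)\|\asymp\rho_k$.

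Let $\hat z^k=z^k+\Delta z^k$, whose first component is $\beta_k>0$. By (4.1), Assumption 5.3 and $\beta_k\le\gamma r_k^2$,

$$
\mathcal H'(z^k)(\hat z^k-\bar z^k)=\mathcal H'(z^k)(z^k-\bar z^k)-\mathcal H(z^k)+\beta_kh=\mathcal O(r_k^2).
$$

Assumption 5.1 and (4.6) now give

$$
\|\hat z^k-\bar z^k\|=\mathcal O(\mu_k^{-d}r_k^2)=\mathcal O(r_k^{2-2d})=o(r_k). \tag{5.2}
$$

For large $k$, Assumption 5.3 applies at $\hat z^k$ and yields $\|\mathcal H(\hat z^k)\|\le M\|\hat z^k-\bar z^k\|=o(r_k)$. So $\alpha=1$ eventually passes (4.2). From then on $z^{k+1}=\hat z^k$ and $\rho_{k+1}\le\|\hat z^k-\bar z^k\|$, and (5.2) proves the first rate.

Also, $\|\Delta z^k\|\le\rho_k+\|\hat z^k-\bar z^k\|=\mathcal O(r_k)$. Lemma 2 with $\theta=1$ gives

$$
\rho_k\le\|z^k-z^*\|\le\sum_{j\ge k}\alpha_j\|\Delta z^j\|=\mathcal O(r_k).
$$

Thus $\|z^k-z^*\|\asymp\rho_k\asymp r_k$, and the second rate follows from the first. □

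For $d=0$ the convergence is quadratic. In that case Assumption 5.2 can be omitted, because it follows from (5.1) and (4.4). For $0<d<\frac12$, using $\mu_k\ge\beta_{k-1}$ in place of $\mu_k\ge\beta_k$ gives a strictly larger exponent.

**Corollary 1** *Under the assumptions of Theorem 5, both of its rates hold with $2-2d$ replaced by $p=1+\sqrt{1-2d}$.*

*Proof* By (4.6), $\mu_k\ge\gamma r_{k-1}^2/\Gamma$. The first estimate in (5.2) then gives $r_{k+1}\le Kr_k^2r_{k-1}^{-2d}$ for some $K>0$ and all large $k$. Put $q=2-p\in[0,1)$, so that $pq=2d$. The ratios $a_k=r_{k+1}/r_k^p$ satisfy

$$
a_k\le Ka_{k-1}^q\le\max\{a_{k-1},K^{1/(1-q)}\}
$$

for large $k$, so they are bounded. The claim follows from $\|z^k-z^*\|\asymp\rho_k\asymp r_k$. □

## 6 Conclusion and Final Discussion

We have recovered the convergence theorems of [10] for every symmetric cone, every weight and all the parameter values allowed there. The argument is shorter in two places.

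In [10], the reformulation and its Jacobian are handled with explicit derivatives of $\psi$, the Löwner–Heinz inequality [4, Proposition 8], and a coercivity estimate [10, Lemma 2] built on a lemma of Yoshise [13]. Here identity (3.2), connectedness and one inner product do this work.

The original analysis also uses separate arguments for the decay of the residuals when no accumulation point is known, for the Cauchy property, and for passing from $\operatorname{dist}(z^k,\mathcal Z^*)$ to $\|z^k-z^*\|$. Here all three come from Lemma 2. In particular, Theorem 4 gives the conclusion of [10, Theorem 7] without its Lipschitz hypothesis on $\mathcal M'$, so the verification of that hypothesis in [10, Lemma 5] is no longer needed.

As in [10], Assumption 5.1 is a condition on the generated sequence, and we have not studied which problems satisfy it. Theorem 4 shows that, under Assumption 3.1, it can hold only for solvable problems.
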